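\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\V[1]{\mathbf{#1}}
\newcommand\B[1]{\boldsymbol{#1}}
\newcommand\set[1]{\mathcal{#1}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\DeclareMathOperator*{\avg}{avg}

\title{Optimal distribution-free guarantees for\\ minimax classification with 0-1 loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear probabilistic classifiers (LPCs), also known as minimax risk classifiers, minimize the worst-case 0-1 loss subject to constraints on the expectation of a function $\Phi$ with $m$ components. Their known generalization bounds depend on the range of $\Phi$ and on norms of optimal parameters, and can be vacuous even for $m=1$. This paper removes both dependences. We give a learning method that returns an LPC and a bound for its risk that exceeds the smallest minimax risk $R_\Phi$ by
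$O\big(\sqrt{R_\Phi(m+\log(1/\delta))/n}+(m+\log(1/\delta))/n\big)$
with probability $1-\delta$. The constants are explicit and hold for every $\Phi$, distribution, and number of labels. The rate is optimal, and the running time is polynomial in the size of the training data and $1/\delta$. The original LPCs attain the optimal rate in expectation but provably not with high probability. We also show that the true distribution is within squared Hellinger distance $O((m+\log(1/\delta))/n)$ of the uncertainty set given by the sample mean of $\Phi$, which yields two-sided risk bounds for all classification rules at once.
\end{abstract}

\section{Introduction}

A classifier is judged by its probability of error under a distribution that is known only through samples. Robust risk minimization deals with this lack of knowledge by guarding against every distribution in an uncertainty set. Mazuelas, Zanoni, and P\'erez \cite{MZP19} showed that the resulting minimax problem, with 0-1 loss and over all classification rules, is a linear program when the uncertainty set constrains the expectation of a generating function $\Phi$ with values in $\R^m$. They called its solutions linear probabilistic classifiers (LPCs), and later work calls them minimax risk classifiers \cite{MZP20,MRG23,BMP25}. Earlier methods of a similar kind fix the marginal of the features to be the empirical one \cite{Asif15,FT16}.

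The benchmark for these classifiers is the minimax risk $R_\Phi$ that corresponds to the exact expectation of $\Phi$. Theorem~2 of \cite{MZP19} shows that the LPC $h^{\B\tau_n}$ learned from the mean of $\Phi$ over $n$ samples has, with probability $1-\delta$, risk
\begin{equation}\label{old}
R(h^{\B\tau_n})\le R_\Phi+N_\Phi\|\V c\|_2\sqrt{\frac{\log(2m/\delta)}{2n}},
\end{equation}
where $\V c$ lists the ranges of the components of $\Phi$ and $N_\Phi$ is the diameter of a set of solutions of the linear program. The other bounds in that theorem have similar remainders. Theorem~3 of \cite{MZP20} restricts the set to solutions of minimum norm. The analysis in \cite{MRG23} covers infinite feature spaces with bounded $\Phi$, and multiplies the error in the estimated expectation by norms of the relevant solutions only. In all these results the remainder can be arbitrarily large for given $m$, $n$, and $\delta$.

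\medskip
\noindent\textbf{Main contributions}
\medskip

We determine the best guarantee that holds uniformly over generating functions and distributions, and we attain it with linear programming. The method proposed returns a rule $\hat h$ and numbers $\hat L,\hat U$ such that, with probability at least $1-\delta$,
\begin{equation}\label{new}
\hat L\le R(\hat h)\le\hat U\le\left(\sqrt{R_\Phi}+7\sqrt{\frac{m+1+2\log(57/\delta)}{n}}\right)^2 .
\end{equation}
Unlike \eqref{old}, this bound contains no norm, range, or moment of any kind, and its remainder passes from order $1/\sqrt n$ to order $1/n$ as $R_\Phi$ decreases. The results are the following, and each is compared with earlier work after its statement.
\begin{itemize}
\item A distribution-free bound for the Hellinger distance from the true distribution to the uncertainty set given by the sample mean (Theorem~\ref{th-dist} in Section~\ref{sec-2}).
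\item Upper and lower risk bounds that hold for all rules simultaneously, and an optimal bound for the expected risk of the original LPCs (Theorem~\ref{th-gen} in Section~\ref{sec-3}).
\item The main result: a method that achieves \eqref{new} with linear programs whose size does not depend on the size of the feature space and is linear in the number of labels (Theorem~\ref{th-main} in Section~\ref{sec-4}).
\item Lower bounds showing that the existing classifiers do not satisfy \eqref{new}, and that no method improves its rate (Propositions~\ref{prop-fail} and~\ref{prop-lower} in Section~\ref{sec-5}).
\end{itemize}

\emph{Notation:} we write $[n]=\{1,\ldots,n\}$ and $a^+=\max\{a,0\}$; logarithms are natural; $\preceq$ is the componentwise order; $\E_p$ is the expectation under $p$, while $\E$ and $\Prob$ refer to the training samples and to any internal randomness; $\avg$ is the arithmetic mean over a finite index set; and $\Delta(\set Z)$ is the set of distributions on $\set Z$. All functions are taken to be measurable.

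\section{Distance to empirical uncertainty sets}\label{sec-2}

We begin by recalling LPCs, and then bound how far their uncertainty sets can be from the true distribution.

Features belong to an arbitrary measurable space $\set X$, labels belong to a finite set $\set Y$, and $\set Z=\set X\times\set Y$. The samples $z_i=(x_i,y_i)$, $i\in[n]$, are drawn independently from $p^*$ and have empirical distribution $p_n$. A rule $h$ assigns label $y$ to $x$ with probability $h(x,y)$, and its risk is $R(h)=\E_{p^*}\{1-h\}$. The function $\Phi:\set Z\to\R^m$ is fixed before the samples are drawn, and need not be bounded or integrable. Let
$$d=m+1,\qquad \set V=\{\Phi^{\mathrm T}\B\lambda+\gamma:\ (\B\lambda,\gamma)\in\R^d\}.$$
We say that $f\in\set V$ is \emph{admissible at $x$} if $s_f(x)=\sum_yf(x,y)^+\le1$, and we let $\set F$ be the set of $f\in\set V$ that are admissible at every $x$. Each $f\in\set V$ defines the rule
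$$h_f(x,y)=\begin{cases}f(x,y)^++(1-s_f(x))/|\set Y|&\text{if }s_f(x)\le1,\\ f(x,y)^+/s_f(x)&\text{otherwise.}\end{cases}$$
If $f$ is admissible at $x$, then
\begin{equation}\label{clip}
0\le1-h_f(x,y)\le\min\{1,\,1-f(x,y)\}\quad\text{for all }y\in\set Y.
\end{equation}

For finite $\set X$, let $\set U^{\V a,\V b}=\{p\in\Delta(\set Z):\V a\preceq\E_p\{\Phi\}\preceq\V b\}$. When this set is not empty, Theorem~1 of \cite{MZP19} states that a minimax rule against it is $h^{\V a,\V b}=h_f$, where $f$ solves
\begin{equation}\label{lpc}
\max\ \V a^{\mathrm T}\B\alpha-\V b^{\mathrm T}\B\beta+\gamma\quad\text{s.t.}\quad f=\Phi^{\mathrm T}(\B\alpha-\B\beta)+\gamma\in\set F,\quad\B\alpha,\B\beta\succeq\V0,
\end{equation}
and that the minimax risk is one minus the optimal value. With $\B\tau_n=\E_{p_n}\{\Phi\}$, the choice $\V a=\V b=\B\tau_n$ gives the set $\set U^{\B\tau_n}$ and the rule $h^{\B\tau_n}$, for which $f$ maximizes $\E_{p_n}\{f\}$ over $\set F$. The exact expectation gives the minimax risk
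$$R_\Phi=\inf_{f\in\set F}\E_{p^*}\{1-f\}.$$
We take this formula as the definition of $R_\Phi$ for general $\set X$. It is always meaningful because $1-f\ge0$, and the constant $f=1/|\set Y|$ shows that $R_\Phi<1$.

The set $\set U^{\B\tau_n}$ rarely contains $p^*$. We measure the gap by the number $D_n\in[0,1]$ defined by
\begin{equation}\label{Dn}
1-D_n^2=\inf\big\{\E_{p^*}\{1/u\}\,\E_{p_n}\{u\}:\ u\in\set V,\ \inf u>0\big\}.
\end{equation}
For distributions on a finite set, $A(p,q)=\sum_z\sqrt{p(z)q(z)}$ denotes the Hellinger affinity.

\begin{theorem}\label{th-dist}
For every $\Phi$, $p^*$, $n\ge1$, and $\delta\in(0,1)$:
\begin{itemize}
\item[i)] $\E\{D_n^2\}\le6d/n$ and, with probability at least $1-\delta$,
$$D_n\le\varepsilon_n=\sqrt{\frac{12d+4\log(1/\delta)}{n}}.$$
\item[ii)] If $\set X$ is finite, then $D_n^2=\min_{q\in\set U^{\B\tau_n}}\big(1-A(p^*,q)^2\big)$.
\end{itemize}
\end{theorem}
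\begin{proof}
Given in Appendix~\ref{pf-dist}.
\end{proof}

Since $1-A\le1-A^2$, with probability $1-\delta$ some distribution in $\set U^{\B\tau_n}$ has squared Hellinger distance $1-A\le\varepsilon_n^2$ from $p^*$. The uncertainty sets in \cite{MZP19,MZP20,MRG23} are made to cover $p^*$ by widening the constraint on each component of $\Phi$. The cost of that widening is measured by Lagrange multipliers, which is the origin of the norms in \eqref{old}. Theorem~\ref{th-dist} obtains coverage with a neighborhood in the space of distributions, whose radius depends on $\Phi$ only through $m$.

The variational expression for the affinity behind \eqref{Dn} is classical \cite{Alb83}, and Hellinger distances to moment constraints have been studied asymptotically in \cite{KOE13}. The new part is the finite-sample statement i).

\section{Generalization bounds}\label{sec-3}

This section converts Theorem~\ref{th-dist} into risk bounds. For a rule $h$, let
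$$L_n(h)=\sup\{\E_{p_n}\{g\}:g\in\set V,\ g\le1-h\},\qquad U_n(h)=\inf\{\E_{p_n}\{g\}:g\in\set V,\ g\ge1-h\}.$$
For finite $\set X$ these are the linear programs of \cite[Proposition~1]{MZP19}, whose values are the smallest and the largest expected loss of $h$ over $\set U^{\B\tau_n}$.

\begin{theorem}\label{th-gen}
For every $\Phi$, $p^*$, $n\ge1$, and $\delta\in(0,1)$:
\begin{itemize}
\item[i)] With probability at least $1-\delta$, all classification rules $h$ satisfy
\begin{equation}\label{two-sided}
\sqrt{L_n(h)}-\varepsilon_n\le\sqrt{R(h)}\le\sqrt{U_n(h)}+\varepsilon_n.
\end{equation}
\item[ii)] If $h^{\B\tau_n}=h_f$ for any measurable choice of a maximizer $f$ of $\E_{p_n}\{f\}$ over $\set F$, then
$$\E\{R(h^{\B\tau_n})\}\le\left(\sqrt{R_\Phi}+\sqrt{6d/n}\right)^2.$$
\end{itemize}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf-gen}.
\end{proof}

Theorem~2 of \cite{MZP19} compares $R(h^{\B\tau_n})$ with the same two linear programs, up to a remainder of the form in \eqref{old}. In \eqref{two-sided} the remainder is known before learning, and the rule is arbitrary. In particular, $\set U^{\B\tau_n}\subseteq\set U^{\V a,\V b}$ whenever $\V a\preceq\B\tau_n\preceq\V b$, so the bounds computed from any such intervals become valid after the correction $\varepsilon_n$. The intervals need not be confidence intervals, and their widths may be tuned on the training data.

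When $m$ is comparable to $n$ or larger, \eqref{two-sided} gives no information, whereas the norm-based bounds of \cite{MRG23} still can. For sparse rules, a union bound over the subsets of $k$ components of $\Phi$ shows that, with probability $1-\delta$, every $f\in\set F$ with at most $k$ nonzero entries in $\B\lambda$ satisfies
$$\sqrt{R(h_f)}\le\sqrt{\E_{p_n}\{1-f\}}+\sqrt{\frac{12(k+1)+4\log\big(\binom mk/\delta\big)}{n}}.$$

\section{Efficient learning at the optimal rate}\label{sec-4}

Two obstacles separate Theorem~\ref{th-gen} from \eqref{new}. First, problem \eqref{lpc} has constraints for every $x\in\set X$. Second, the function $1-f$ that defines $R_\Phi$ may have a heavy upper tail, so that a single sample can make a good rule look bad. We address the first by imposing constraints only at the training features, and the second by computing the objective on random subsets of the samples.

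For $\set S\subseteq[n]$, let $f_{\set S}=\Phi^{\mathrm T}\B\lambda+\gamma$ be the solution of
\begin{equation}\label{sublp}
\max_{(\B\lambda,\gamma)\in\R^d}\ \sum_{i\in\set S}f(z_i)\quad\text{s.t.}\quad f=\Phi^{\mathrm T}\B\lambda+\gamma\ \text{ is admissible at }x_1,\ldots,x_n
\end{equation}
for which $(\B\lambda,\gamma)$ has the smallest Euclidean norm, and let $h_{\set S}=h_{f_{\set S}}$. This solution exists and is unique, since the feasible set is a polyhedron containing $0$ on which the objective is at most $|\set S|$. It is a semialgebraic, hence measurable, function of the data of the program. The samples outside $\set S$ have total loss
$$e_{\set S}=\sum_{i\notin\set S}\big(1-h_{\set S}(z_i)\big).$$

Given $\delta\in(0,1)$ and an integer $T\ge1$, the learning method sets $\omega=3d+2\log(8T/\delta)$ and proceeds as follows.
\begin{enumerate}
\item Draw $\set S_1,\ldots,\set S_T$ uniformly among the subsets of $[n]$ with at most $n/2$ elements, independently of each other and of the samples.
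\item For each $j\in[T]$, solve \eqref{sublp} for $\set S_j$ and compute
$$\hat L_j=\frac{\big((\sqrt{e_{\set S_j}}-\sqrt\omega)^+\big)^2}{n-|\set S_j|},\qquad \hat U_j=\frac{\big(\sqrt{e_{\set S_j}}+\sqrt\omega\big)^2}{n-|\set S_j|}.$$
\item Return $(\hat h,\hat L,\hat U)=(h_{\set S_j},\hat L_j,\hat U_j)$ for an index $j$ that minimizes $\hat U_j$.
\end{enumerate}

\begin{theorem}\label{th-main}
For every $\set X$, $\set Y$, $\Phi$, $p^*$, $n\ge1$, and $\delta\in(0,1)$:
\begin{itemize}
\item[i)] For any $T$, we have $\hat L\le R(\hat h)\le\hat U$ with probability at least $1-\delta$.
\item[ii)] For $T=\lceil(150/\delta)^2\rceil$, with probability at least $1-\delta$,
$$\hat L\le R(\hat h)\le\hat U\le\left(\sqrt{R_\Phi}+7\sqrt{\frac{d+2\log(57/\delta)}{n}}\right)^2.$$
\item[iii)] For $T=1$, we have $\E\{R(\hat h)\}\le\big(\sqrt{R_\Phi}+4\sqrt{(3d+5)/n}\big)^2$.
\end{itemize}
\end{theorem}
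\begin{proof}
Given in Appendix~\ref{pf-main}.
\end{proof}

Admissibility at $x_i$ can be written with auxiliary variables as $v_{i,y}\ge0$, $v_{i,y}\ge f(x_i,y)$, and $\sum_yv_{i,y}\le1$. Thus \eqref{sublp} is a linear program with $d+n|\set Y|$ variables and $n(2|\set Y|+1)$ constraints, in place of the $|\set X|(2^{|\set Y|}-1)+2m$ constraints in \cite{MZP19}. Ties are resolved by a convex quadratic program of the same size. For rational inputs, the method in ii) therefore runs in time polynomial in $1/\delta$ and in the length of the data $\{\Phi(x_i,y)\}$. The number of programs is large, and we do not know whether time polynomial in $\log(1/\delta)$ suffices. Parts i) and iii) need only one subset.

Keeping only the constraints at the training features was suggested in \cite{MZP19} and analyzed as an approximation of the full problem in \cite{MRG23}; fast solvers are developed in \cite{BMP25}. Theorem~\ref{th-main} shows that this reduction costs only a constant factor in the remainder, for any number of labels. Part i) is an application of known ideas from scenario optimization and stable sample compression \cite{CC05,BHMZ20,HK21}. The new content is the comparison with $R_\Phi$ in ii) and iii). Training on subsamples has also been used against heavy tails in \cite{QYLY24}, through a voting scheme.

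The rate in ii) has the same form as the optimal agnostic rate for binary classes of finite VC dimension, recently established in \cite{MQZ26}. That result compares with the smallest risk in the class, which can be a more demanding benchmark than a minimax risk. Its learner is generally improper and is built on an orientation of a Boolean cube of exponential size. Theorem~\ref{th-main} concerns the benchmark of \cite{MZP19}, and obtains the rate in polynomial time, for any number of labels, and with a rule of the form $h_f$.

\section{Lower bounds}\label{sec-5}

The first result of this section shows that Theorem~\ref{th-main}~ii) cannot be obtained by a sharper analysis of the existing classifiers.

\begin{proposition}\label{prop-fail}
For every $n\ge2$ there are $\Phi$ and $p^*$, with $m=1$ and $|\set X|=|\set Y|=2$, such that with probability at least $3/16$
$$R(h^{a,b})\ge R_\Phi+\tfrac14\qquad\text{for all }a\le\tau_n\le b.$$
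\end{proposition}
\begin{proof}
Given in Appendix~\ref{pf-fail}.
\end{proof}

This covers point estimates and intervals of any width around the sample mean. The second result shows that the rate in Theorem~\ref{th-main}~ii) is optimal jointly in $m$, $n$, $\delta$, and the level of the minimax risk.

\begin{proposition}\label{prop-lower}
Let $m\ge2$, $\set X=[m]$, $\set Y=\{-1,1\}$, and let $\Phi(x,y)$ be $y$ times the $x$-th coordinate vector. Let $r\in[0,1/2]$, $\delta\in(0,1/16)$, and
$$\kappa=\min\left\{\frac12,\ \frac{m+\log(1/\delta)}{16n}\right\}.$$
For every learning method, possibly randomized, there is $p^*$ with $R_\Phi\le r$ such that the rule $h$ learned from $n$ samples satisfies, with probability greater than $\delta$,
$$R(h)\ge R_\Phi+\tfrac1{16}\max\big\{\sqrt{2r\kappa},\ \kappa\big\}.$$
\end{proposition}
\begin{proof}
Given in Appendix~\ref{pf-lower}.
\end{proof}

The construction is the classical one for pattern recognition \cite{DL95}, and applies because $R_\Phi$ is the Bayes risk for this $\Phi$. The excess risk is then nonnegative, so a fixed value of $\delta$ shows that the rates in Theorems~\ref{th-gen}~ii) and~\ref{th-main}~iii) are optimal as well.

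\section{Conclusion}

The number of components of a generating function suffices to control the statistical cost of reaching its minimax risk. For the original LPCs this is true of the expected risk and of the bounds computed at learning, but not of the excess risk with high probability. Solving the linear program on random subsets of the samples closes that gap at the optimal rate, with constraints at the training features only. Whether the same guarantee is possible in time polynomial in $\log(1/\delta)$ remains open.

\section{Appendices}

\subsection{Auxiliary lemmas}

Besides elementary inequalities and the minimax theorem, we use four known results.
\begin{itemize}
\item \emph{Pr\'ekopa} \cite{Pre73}: marginals of log-concave functions are log-concave. In particular, if $W$ is a linear function of a random vector with log-concave density, then $s\mapsto\Prob\{W\ge s\}$ is log-concave.
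\item \emph{Helly}: a finite family of convex subsets of $\R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.
\item \emph{Harris} \cite{Har60}: two decreasing events determined by independent bits are nonnegatively correlated.
\item \emph{Feige} \cite{Fei06}: if $X_1,\ldots,X_n$ are independent, nonnegative, and have means at most $1$, then $\Prob\{\sum_iX_i<n+1\}\ge1/13$.
\end{itemize}

Let $\set K$ be a nonempty compact convex subset of $\set V$. A \emph{Gibbs distribution} on $\set K$ is one with density proportional to $e^{-G}$, for a continuous convex function $G$ on $\set K$, with respect to Lebesgue measure on the affine hull of $\set K$. For a single point it is the point mass. Given $\beta>0$, a Gibbs distribution $\pi$, and a continuous function $F$, we write
$$\pi[F]=\frac{\int Fe^{-\beta F}\,d\pi}{\int e^{-\beta F}\,d\pi}.$$
The first lemma combines the bound on the mean energy of a Gibbs distribution used in simulated annealing \cite{KV06} with leave-one-out estimates along a random order, a device used in \cite{ACSZ23,MQZ26}.

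\begin{lemma}\label{lem-min}
Let $\beta,\eta>0$, and let $F_1,\ldots,F_n\ge-1$ be independent random continuous convex functions on $\set K$. Suppose that
\begin{equation}\label{hyp}
\E\{e^{-\eta\,\pi[F_i]}\}\le1
\end{equation}
for every $i$ and every nonrandom Gibbs distribution $\pi$. Then $M=\min_{\set K}\sum_iF_i$ satisfies $\E\{M\}\ge-d/\beta$ and
$$\Prob\{M<-2d/\beta-2t/\eta\}\le e^{-t}\quad\text{for all }t>0.$$
\end{lemma}
\begin{proof}
We first check that the Gibbs distribution $\pi\propto e^{-G}$ satisfies
\begin{equation}\label{energy}
\int G\,d\pi\le\min G+d.
\end{equation}
After translations, we may assume that $G$ has its minimum at $0\in\set K$ and $G(0)=0$. Let $d'\le d$ be the dimension of $\set K$ and $Z(s)=\int_{\set K}e^{-sG}$. The function $s^{d'}Z(s)=\int_{s\set K}e^{-sG(v/s)}dv$ is nondecreasing, because by convexity $s\set K$ grows with $s$ and $sG(v/s)$ does not increase. Its logarithmic derivative at $s=1$ is $d'-\int G\,d\pi$, which gives \eqref{energy}.

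For $\set I\subseteq[n]$, let $\pi_{\set I}\propto\exp(-\beta\sum_{i\in\set I}F_i)$. For a permutation $\sigma$ of $[n]$ and $k\in[n]$, let
$$Y_{\sigma,k}=\pi_{\{\sigma(1),\ldots,\sigma(k-1)\}}[F_{\sigma(k)}]=\int F_{\sigma(k)}\,d\pi_{\{\sigma(1),\ldots,\sigma(k)\}}.$$
If $v^*$ attains the minimum $M$, inequality \eqref{energy} gives, for every realization,
\begin{equation}\label{loo}
k\avg_\sigma Y_{\sigma,k}=\avg_{|\set I|=k}\int\sum_{i\in\set I}F_i\,d\pi_{\set I}\le\avg_{|\set I|=k}\sum_{i\in\set I}F_i(v^*)+\frac d\beta=\frac knM+\frac d\beta.
\end{equation}
By independence and \eqref{hyp}, the conditional expectation of $e^{-\eta Y_{\sigma,k}}$ given $F_{\sigma(1)},\ldots,F_{\sigma(k-1)}$ is at most $1$. Hence $\E\{Y_{\sigma,k}\}\ge0$ by Jensen's inequality, and \eqref{loo} with $k=n$ gives the bound for $\E\{M\}$.

Since $k/n\le1$, the conditional expectation of $e^{-\eta(k/n)Y_{\sigma,k}}$ is also at most $1$. Conditioning successively, $Y_\sigma=\sum_k(k/n)Y_{\sigma,k}$ satisfies $\E\{e^{-\eta Y_\sigma}\}\le1$, and by convexity so does $\bar Y=\avg_\sigma Y_\sigma$. Therefore $\Prob\{\bar Y<-t/\eta\}\le e^{-t}$. Summing \eqref{loo} over $k$ and dividing by $n$,
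$$\bar Y\le\frac{n+1}{2n}M+\frac d\beta,$$
so that $M<-2d/\beta-2t/\eta$ implies $\bar Y<-t/\eta$.
\end{proof}

The next lemma will be used to verify \eqref{hyp}. Its starting point, inequality \eqref{moments}, is standard in reliability theory \cite{BP75}.

\begin{lemma}\label{lem-lc}
Let $W\ge0$ be a bounded random variable with mean $\mu$ such that $Q(s)=\Prob\{W\ge s\}$ is log-concave.
\begin{itemize}
\item[a)] We have $(1-\mu/2)\,\E\{We^{W/2}\}\le\mu\,\E\{e^{W/2}\}$.
\item[b)] If $W$ is bounded away from zero and $\mu\le12/5$, then $\E\{e^{W/6}/W\}\ge\E\{e^{W/6}\}/\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
Log-concavity and $Q(0)=1$ give $Q(s+s')\le Q(s)Q(s')$ for $s,s'\ge0$, so $\int_s^\infty Q\le\mu Q(s)$. For $a\ge0$ and $j\ge1$, let
$m_j(a)=\E\{((W-a)^+)^j\}=j\int_0^\infty x^{j-1}Q(a+x)\,dx$. Integrating by parts,
\begin{equation}\label{moments}
m_{j+1}(a)=(j+1)j\int_0^\infty x^{j-1}\Big(\int_{a+x}^\infty Q\Big)dx\le(j+1)\,\mu\,m_j(a).
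\end{equation}

a) With $a=0$ we get $\E\{W^{j+1}\}\le(j+1)\mu\E\{W^j\}$, which also holds for $j=0$. Multiplying by $2^{-j}/j!$ and summing over $j\ge0$ yields $\E\{We^{W/2}\}\le\mu\E\{(1+W/2)e^{W/2}\}$.

b) Let $X=W/\mu-1$ and $b=\mu/6\le2/5$. Since $\E\{X\}=0$,
$$\E\Big\{e^{W/6}\Big(\frac1W-\frac1\mu\Big)\Big\}=-\frac{e^b}{\mu}\E\{\chi(X)\},\qquad\chi(x)=\frac{x(e^{bx}-1-x)}{1+x},$$
so we need $\E\{\chi(X)\}\le0$. For $-1<x\le0$ we have $e^{bx}\ge1+x$, and thus $\chi(x)\le0$. For $x\ge0$, using $(1+x)(7-x)\le16$,
$$\chi(x)=\frac{x}{1+x}(e^{bx}-1-bx)-(1-b)\frac{x^2}{1+x}\le\sum_{j\ge2}\frac{(bx)^j}{j!}-(1-b)\frac{7x^2-x^3}{16}.$$
By \eqref{moments} with $a=\mu$, the moments $M_j=\E\{(X^+)^j\}$ satisfy $M_j\le j!\,M_2/2$ for $j\ge2$. Consequently
$$\E\{\chi(X)\}\le M_2\Big(\frac{b^2}{2(1-b)}-\frac{1-b}4\Big)\le M_2\Big(\frac2{15}-\frac3{20}\Big)\le0.\qedhere$$
\end{proof}

The remaining three lemmas are used for Theorem~\ref{th-main}. The first compares the two sides of a random split.

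\begin{lemma}\label{lem-split}
Fix $z_1,\ldots,z_n$ and $t>0$, and let $\set S$ be uniform among all subsets of $[n]$. With probability at least $1-e^{-t}$, every $g\in\set V$ with $g(z_1),\ldots,g(z_n)\ge0$ satisfies
$$\Big(\sum_{i\notin\set S}\min\{1,g(z_i)\}\Big)^{1/2}\le\Big(\sum_{i\in\set S}g(z_i)\Big)^{1/2}+\sqrt{8d+6t}.$$
\end{lemma}
\begin{proof}
Let $\psi(w)=w/(1+w)$. Fix a norm on $\set V$ and $k\ge1$, and let $\set K$ be the set of $g\in\set V$ with $\|g\|\le k$ that are nonnegative at all the $z_i$. Define $F_i(g)=g(z_i)$ if $i\in\set S$, and $F_i(g)=-\psi(g(z_i))$ otherwise. These functions are independent, convex, and at least $-1$. We verify \eqref{hyp} with $\beta=1/4$ and $\eta=1/3$.

Given $\pi$ and $i$, let $W=g(z_i)$ with $g$ drawn from the distribution proportional to $e^{-g(z_i)/4}d\pi$, and let $\mu$ be its mean. Lemma~\ref{lem-lc} applies to $W$ by Pr\'ekopa's theorem. If $i\in\set S$, then $\pi[F_i]=\mu$. Otherwise $\pi[F_i]=-\nu$, where
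$$\nu=\frac{\E\{\psi(W)e^{(W+\psi(W))/4}\}}{\E\{e^{(W+\psi(W))/4}\}}\le\frac{\E\{\psi(W)e^{W/2}\}}{\E\{e^{W/2}\}}\le\psi\left(\frac{\E\{We^{W/2}\}}{\E\{e^{W/2}\}}\right).$$
The first inequality holds because $\psi(w)$ and $e^{(w-\psi(w))/4}$ are nondecreasing, and so are nonnegatively correlated under any distribution. The second is Jensen's inequality. It follows that $\nu\le\mu/(1+\mu/2)$: for $\mu<2$ by Lemma~\ref{lem-lc}~a), and for $\mu\ge2$ because $\nu\le1$. Put $x=\mu/3$. Since $\log(1+y)\ge2y/(2+y)$ for $y\ge0$,
$$\frac\nu3\le\frac{2x}{2+3x}\le\log\Big(1+\frac x{1+x}\Big),\qquad\text{so}\qquad e^{-\mu/3}+e^{\nu/3}\le\frac1{1+x}+1+\frac x{1+x}=2.$$
This is \eqref{hyp}.

We apply Lemma~\ref{lem-min} and let $k\to\infty$; the exceptional events increase with $k$. With probability at least $1-e^{-t}$, every $g\in\set V$ that is nonnegative at the $z_i$ then satisfies
$$\sum_{i\notin\set S}\psi(g(z_i))\le\sum_{i\in\set S}g(z_i)+8d+6t.$$
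Using this for $sg$ with $s>0$, together with $\psi(sw)\ge\frac s{1+s}\min\{1,w\}$, we obtain
$$\sum_{i\notin\set S}\min\{1,g(z_i)\}\le(1+s)\sum_{i\in\set S}g(z_i)+(1+1/s)(8d+6t).$$
The infimum over $s$ gives the result.
\end{proof}

The samples outside $\set S$ enter the constraints of \eqref{sublp}, so they are not independent of $h_{\set S}$. The next lemma, a version of the stable compression argument of \cite{BHMZ20,HK21}, shows that they can still be used to estimate its risk.

\begin{lemma}\label{lem-comp}
Fix $t>0$ and $\set S\subseteq[n]$ with $N=n-|\set S|\ge1$. With probability at least $1-2e^{-t}$,
$$\Big|\sqrt{NR(h_{\set S})}-\sqrt{e_{\set S}}\Big|\le\sqrt{3d+2t}.$$
\end{lemma}
\begin{proof}
Let $\set I=[n]\setminus\set S$ and $C=3d+2t$. For $\set J\subseteq\set I$, let $h^{\set J}$ be the rule obtained from \eqref{sublp} when the constraints at $x_i$, $i\in\set J$, are removed. It is well defined, since the constraints indexed by $\set S$ remain, and it is independent of $(z_i)_{i\in\set J}$.

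We claim that there is $\set B\subseteq\set I$, depending on the samples, such that $|\set B|\le d$ and $h^{\set J}=h_{\set S}$ whenever $\set J\cap\set B=\emptyset$. Let $\set W\subseteq\R^d$ be the set of parameters that satisfy the constraints indexed by $\set S$ and have either a larger objective than $f_{\set S}$, or the same objective and a smaller norm. This set is convex. Together with the $N$ convex constraint sets indexed by $\set I$, it forms a family with empty intersection. By Helly's theorem, some subfamily of at most $d+1$ sets has empty intersection. It must include $\set W$, because all constraint sets contain $0$. The indices of its other members form $\set B$.

Now let $\phi(h,z)\le1$ be any function with $\E_{p^*}\{e^{\phi(h,\cdot)}\}\le1$ for all $h$. By independence, the variable
$$E=2^{-N}\sum_{\set J\subseteq\set I}\exp\Big(\sum_{i\in\set J}\phi(h^{\set J},z_i)\Big)$$
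has mean at most $1$. Keeping only the sets $\set J\subseteq\set I\setminus\set B$ and using Jensen's inequality,
$$E\ge2^{-d}\exp\Big(\frac12\sum_{i\in\set I\setminus\set B}\phi(h_{\set S},z_i)\Big).$$
By Markov's inequality and $\phi\le1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{phi}
\sum_{i\in\set I}\phi(h_{\set S},z_i)\le2t+2d\log2+d\le C.
\end{equation}

Write $\ell=1-h(z)\in[0,1]$ and $a=NR(h)$. For $s\ge0$, convexity gives $e^{-s\ell}\le1-\frac s{1+s}\ell$ and $e^{s\ell/(1+s)}\le1+s\ell$. Hence
$$\phi_1=\frac s{1+s}R(h)-s\ell\qquad\text{and}\qquad\phi_2=\frac s{1+s}\ell-sR(h)$$
meet the requirements on $\phi$, even if $s$ depends on $h$. In $\phi_1$ take $s=\sqrt C/(\sqrt a-\sqrt C)$ if $a>C$, and $s=0$ otherwise. For $h=h_{\set S}$, \eqref{phi} then gives $\sqrt{e_{\set S}}\ge\sqrt a-\sqrt C$. In $\phi_2$ take $s=\sqrt{C/a}$ if $a>0$; if $a=0$, take $\phi_2=\ell$, which then vanishes almost surely. Now \eqref{phi} gives $\sqrt{e_{\set S}}\le\sqrt a+\sqrt C$. A union bound completes the proof.
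\end{proof}

The last lemma shows that, even with heavy tails, subsets with a small sum are seldom very rare. Its proof is a reverse hypercontractive inequality for monotone functions, with the usual tensorization (see \cite{MOS13}).

\begin{lemma}\label{lem-sub}
Let $G_1,\ldots,G_n$ be independent nonnegative variables with means at most $r$, where $r>0$. Let $\xi_1,\ldots,\xi_n\in\{0,1\}$ be independent fair bits, independent of $G=(G_1,\ldots,G_n)$. Then
$$\rho=\Prob\Big\{\sum_i\xi_iG_i\le\frac{(n+1)r}2\ \Big|\ G\Big\}\quad\text{satisfies}\quad\E\{\rho^{-1/2}\}\le169.$$
\end{lemma}
\begin{proof}
Write $\|X\|_s=(\E\{X^s\})^{1/s}$ and $\xi G=(\xi_1G_1,\ldots,\xi_nG_n)$. We show that every function $\varphi:[0,\infty)^n\to[\epsilon,1]$, $\epsilon>0$, that is nonincreasing in each coordinate satisfies
\begin{equation}\label{rhc}
\big\|\E\{\varphi(\xi G)\mid G\}\big\|_{-1/2}\ge\|\varphi(\xi G)\|_{1/4}.
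\end{equation}

Let $n=1$. By homogeneity assume that $\varphi(0)=1$, so that $a=\varphi(G_1)\in(0,1]$. We have
$$\Big(\frac{1+a}2\Big)^{-1/2}+a^{1/4}\le2,$$
since equality holds at $a=1$ and the derivative of the left side is nonnegative by $(1+a)/2\ge\sqrt a$. Thus $P_1=\E\{((1+a)/2)^{-1/2}\}$ and $P_2=(1+\E\{a^{1/4}\})/2$ satisfy $P_1+2P_2\le3$. The inequality of arithmetic and geometric means gives $P_1P_2^2\le1$, that is, $P_1^{-2}\ge P_2^4$. This is \eqref{rhc}.

For $n>1$, let $\tilde\varphi(s)=\|\varphi(\xi_1G_1,\ldots,\xi_{n-1}G_{n-1},s)\|_{1/4}$, which is nonincreasing. The functional $\|\cdot\|_{-1/2}$ is concave on positive variables, by the reverse Minkowski inequality. Fix $G_n$ and apply this functional to $\E\{\varphi(\xi G)\mid G\}$ as a function of $G_1,\ldots,G_{n-1}$. By concavity and induction, the result is at least $(\tilde\varphi(0)+\tilde\varphi(G_n))/2$. The case $n=1$ for $\tilde\varphi$ now gives \eqref{rhc}.

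Finally, let $\varphi$ equal $1$ where the sum of its arguments is at most $(n+1)r/2$, and $\epsilon$ elsewhere. Letting $\epsilon\to0$ in \eqref{rhc}, monotone convergence gives $\E\{\rho^{-1/2}\}\le(\E\{\rho\})^{-2}$. Feige's inequality for $X_i=2\xi_iG_i/r$ gives $\E\{\rho\}\ge1/13$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-dist}}\label{pf-dist}

i) Fix a norm on $\set V$ with $\|1\|=1$. For $k\ge1$, let
$$\set K_k=\big\{u\in\set V:\ \|u\|\le k,\ u\ge1/k\text{ on }\set Z,\ \E_{p^*}\{1/u\}\le1\big\}.$$
This set contains the constant $1$, is convex, and is compact by dominated convergence. We apply Lemma~\ref{lem-min} to $F_i(u)=u(z_i)-1$ with $\beta=1/6$ and $\eta=1/2$.

Let $\pi$ be a Gibbs distribution on $\set K_k$ and let $z\in\set Z$. Let $W=u(z)$ with $u$ drawn from the distribution proportional to $e^{-u(z)/6}d\pi$, and let $\mu_z$ be its mean, so that $\pi[F_i]=\mu_{z_i}-1$. We claim that
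\begin{equation}\label{point}
2e^{-(\mu_z-1)/2}\le1+\int\frac{d\pi(u)}{u(z)}.
\end{equation}
If $\mu_z>12/5$, the left side is below $2e^{-0.7}<1$. Otherwise Pr\'ekopa's theorem and Lemma~\ref{lem-lc}~b) give
$$\int\frac{d\pi(u)}{u(z)}=\frac{\E\{e^{W/6}/W\}}{\E\{e^{W/6}\}}\ge\frac1{\mu_z},$$
and \eqref{point} follows from $2e^{-(\mu_z-1)/2}\le4/(1+\mu_z)\le1+1/\mu_z$. Integrating \eqref{point} with respect to $p^*$, and using $\E_{p^*}\{1/u\}\le1$ on $\set K_k$, proves \eqref{hyp}.

By Lemma~\ref{lem-min}, the nonnegative variable $H_k=1-\min_{u\in\set K_k}\E_{p_n}\{u\}$ satisfies $\E\{H_k\}\le6d/n$ and $\Prob\{nH_k>12d+4t\}\le e^{-t}$. The product in \eqref{Dn} does not change when $u$ is rescaled to have $\E_{p^*}\{1/u\}=1$, and the rescaled function belongs to $\set K_k$ for large $k$. Therefore $H_k$ increases to $D_n^2$, and both bounds pass to the limit.

ii) For $q\in\set U^{\B\tau_n}$ and positive $u\in\set V$, the Cauchy--Schwarz inequality gives
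$$A(p^*,q)^2\le\E_{p^*}\{1/u\}\E_q\{u\}=\E_{p^*}\{1/u\}\E_{p_n}\{u\},$$
so that $A(p^*,q)^2\le1-D_n^2$. Conversely, $A(p^*,\cdot)$ is concave and continuous on the compact set $\Delta(\set Z)$, so the minimax theorem gives
$$\max_{q\in\set U^{\B\tau_n}}2A(p^*,q)=\inf_{u\in\set V}\max_{q\in\Delta(\set Z)}\big(2A(p^*,q)+\E_{p_n}\{u\}-\E_q\{u\}\big).$$
Adding a constant to $u$ does not change the expression in parentheses. By continuity we can choose the constant so that $u\ge0$, $u$ is positive on the support of $p^*$, and either $\E_{p^*}\{u^{-2}\}=1$, or $\E_{p^*}\{u^{-2}\}<1$ and $\min u=0$. Let $q=p^*/u^2$ on the support of $p^*$, with any remaining mass placed at a zero of $u$. Then $A(p^*,q)=\E_q\{u\}=\E_{p^*}\{1/u\}$, and the expression equals
$$\E_{p^*}\{1/u\}+\E_{p_n}\{u\}\ge2\sqrt{1-D_n^2}.$$
The last inequality uses \eqref{Dn} for $u+\epsilon$ with $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{th-gen}}\label{pf-gen}

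Let $w:\set Z\to[0,1]$ and $g\in\set V$ satisfy $g\ge w$, and suppose that $r=\E_{p^*}\{w\}$ is larger than $s=\E_{p_n}\{g\}$. For $a\ge1$, the function $u=1+(a-1)g\ge1$ belongs to $\set V$, and by convexity
$$\frac1u\le\frac1{1+(a-1)w}\le1-w+\frac wa.$$
Hence $1-D_n^2\le(1-r+r/a)(1-s+as)$. Take $a^2=r(1-s)/(s(1-r))$, or let $a\to\infty$ if the denominator is zero. The right side becomes $1-(\sqrt{r(1-s)}-\sqrt{s(1-r)})^2$, and therefore
\begin{equation}\label{angle}
D_n\ge\frac{r-s}{\sqrt{r(1-s)}+\sqrt{s(1-r)}}\ge\max\big\{\sqrt r-\sqrt s,\ \sqrt{1-s}-\sqrt{1-r}\big\}.
\end{equation}

If $g\ge1-h$, the first term in \eqref{angle} for $w=1-h$ gives $\sqrt{R(h)}\le\sqrt{\E_{p_n}\{g\}}+D_n$, an inequality that is trivial when $r\le s$. If $g\le1-h$ and $\E_{p_n}\{g\}>R(h)$, the second term for $w=h$ and the function $1-g$ gives $\sqrt{\E_{p_n}\{g\}}\le\sqrt{R(h)}+D_n$. So, for all samples and all rules,
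$$\sqrt{L_n(h)}-D_n\le\sqrt{R(h)}\le\sqrt{U_n(h)}+D_n,$$
and i) follows from Theorem~\ref{th-dist}.

For ii), inequality \eqref{clip} gives $U_n(h^{\B\tau_n})\le R_n$, where $R_n=\inf_{f\in\set F}\E_{p_n}\{1-f\}$. Comparing with each fixed $f\in\set F$ shows that $\E\{R_n\}\le R_\Phi$. By Minkowski's inequality and Theorem~\ref{th-dist},
$$\sqrt{\E\{R(h^{\B\tau_n})\}}\le\sqrt{\E\{R_n\}}+\sqrt{\E\{D_n^2\}}\le\sqrt{R_\Phi}+\sqrt{6d/n},$$
as claimed. \qed

\subsection{Proof of Theorem~\ref{th-main}}\label{pf-main}

Fix $r\in(R_\Phi,1]$ and $f^*\in\set F$ with $\E_{p^*}\{1-f^*\}\le r$, and put $G_i=1-f^*(z_i)\ge0$. Let $\set S$ be one of the subsets drawn by the method, let $N=n-|\set S|\ge n/2$, and let $t>0$.

By Lemma~\ref{lem-comp}, applied conditionally on $\set S$, with probability at least $1-2e^{-t}$
\begin{equation}\label{step1}
\Big|\sqrt{NR(h_{\set S})}-\sqrt{e_{\set S}}\Big|\le\sqrt{3d+2t}.
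\end{equation}
The set $\set S$ is a uniform subset conditioned on an event of probability at least $1/2$. Hence, conditionally on the samples, the conclusion of Lemma~\ref{lem-split} holds for $\set S$ with probability at least $1-2e^{-t}$. We use it for $g=1-f_{\set S}$. By \eqref{clip}, this function is nonnegative at all the samples and $e_{\set S}\le\sum_{i\notin\set S}\min\{1,g(z_i)\}$. Moreover $\sum_{i\in\set S}g(z_i)\le\sum_{i\in\set S}G_i$, because $f^*$ is feasible in \eqref{sublp}. Since $8d+6t\le3(3d+2t)$, we obtain
\begin{equation}\label{step2}
\sqrt{e_{\set S}}\le\Big(\sum_{i\in\set S}G_i\Big)^{1/2}+\sqrt{3(3d+2t)}.
\end{equation}

i) Take $t=\log(8T/\delta)$, so that $3d+2t=\omega$. With probability at least $1-4Te^{-t}=1-\delta/2$, both \eqref{step1} and \eqref{step2} hold for all of $\set S_1,\ldots,\set S_T$. Then \eqref{step1} gives $\hat L_j\le R(h_{\set S_j})\le\hat U_j$ for every $j$.

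ii) Call a subset \emph{good} if $\sum_{i\in\set S}G_i\le(n+1)r/2$. Given the samples, being good and having at most $n/2$ elements are both decreasing events. By Harris's inequality, each $\set S_j$ is good with conditional probability at least the variable $\rho$ of Lemma~\ref{lem-sub}. Using $e^{-x}\le(2ex)^{-1/2}$, the probability that no $\set S_j$ is good is at most
$$\E\{e^{-T\rho}\}\le\frac{\E\{\rho^{-1/2}\}}{\sqrt{2eT}}\le\frac{169\,\delta}{150\sqrt{2e}}<\frac\delta2.$$
So, with probability at least $1-\delta$, the event in i) occurs and some $\set S_j$ is good. For that $j$, \eqref{step2} gives
$$\sqrt{\hat U}\le\sqrt{\hat U_j}\le\sqrt{\frac2n}\left(\sqrt{\frac{(n+1)r}2}+(1+\sqrt3)\sqrt\omega\right)\le\sqrt r+\frac1{2n}+3.87\sqrt{\frac\omega n}\le\sqrt r+4\sqrt{\frac\omega n},$$
where the last step uses $\omega\ge24$. In addition, $8T/\delta\le(57/\delta)^3$, so $\omega\le3(d+2\log(57/\delta))$, and $4\sqrt3<7$. This proves ii) with $r$ in place of $R_\Phi$. The method does not depend on $r$ and the events obtained decrease as $r\downarrow R_\Phi$, so ii) follows.

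iii) Let $t^*$ be the smallest $t\ge0$ such that
$$\sqrt{\frac n2R(\hat h)}\le\Big(\sum_{i\in\set S_1}G_i\Big)^{1/2}+(1+\sqrt3)\sqrt{3d+2t}.$$
By \eqref{step1} and \eqref{step2}, $\Prob\{t^*>t\}\le4e^{-t}$, so $\E\{t^*\}\le1+\log4<5/2$. We also have $\E\{\sum_{i\in\set S_1}G_i\}\le nr/2$. Minkowski's inequality gives $\sqrt{\E\{R(\hat h)\}}\le\sqrt r+4\sqrt{(3d+5)/n}$, and we let $r\downarrow R_\Phi$. \qed

\subsection{Proof of Proposition~\ref{prop-fail}}\label{pf-fail}

Let $\set X=\{1,2\}$, $\set Y=\{-1,1\}$, and
$$\Phi(1,1)=1,\quad\Phi(1,-1)=0,\quad\Phi(2,\pm1)=1-n,\qquad p^*(2,1)=\frac1{4n}=1-p^*(1,1).$$
The function $\Phi$ itself belongs to $\set F$, so $R_\Phi\le\E_{p^*}\{1-\Phi\}=1/4$. With probability $\frac14(1-\frac1{4n})^{n-1}\ge\frac3{16}$, exactly one sample has $x=2$, and then $\tau_n=0$.

In that case $a\le0\le b$, so the objective in \eqref{lpc} is at most $\gamma$. The point $\alpha=\beta=0$, $\gamma=1/2$ is feasible, and hence every solution has $\gamma\ge1/2$. With $\lambda=\alpha-\beta$, admissibility at the two features implies
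$$\lambda+2\gamma\le1\qquad\text{and}\qquad2(1-n)\lambda+2\gamma\le1.$$
These force $\lambda=0$ and $\gamma=1/2$. Thus $h^{a,b}\equiv1/2$, and its risk is $1/2$. \qed

\subsection{Proof of Proposition~\ref{prop-lower}}\label{pf-lower}

Every rule has the form $h(x,y)=1/2+y\lambda_x$ and belongs to $\set F$. Together with \eqref{clip}, this shows that $R_\Phi$ is the Bayes risk.

Let $k=m-1$, $w=\max\{2r,\kappa\}$, and $\zeta=\sqrt{\kappa/w}$. For $\V v\in\{-1,1\}^k$ define
$$p_{\V v}(x,y)=\frac wk\cdot\frac{1+\zeta yv_x}2\quad(x\in[k]),\qquad p_{\V v}(m,1)=1-w.$$
The Bayes risk is $w(1-\zeta)/2\le r$. The excess risk of $h$ is $\sqrt{w\kappa}\;\mathrm{err}(h,\V v)$, where $\mathrm{err}(h,\V v)=\avg_{x\in[k]}h(x,-v_x)$. It is enough to find $\V v$ for which $\mathrm{err}(h,\V v)\ge1/16$ has probability greater than $\delta$.

If $\V v$ and $\V v'$ differ in $j$ coordinates, then $A(p_{\V v},p_{\V v'})=1-\frac{jw}k(1-\sqrt{1-\zeta^2})\ge1-j\kappa/k$. Affinities multiply under products, and $\sum\min\{p,q\}\ge A(p,q)^2/2$ by the Cauchy--Schwarz inequality. So the distributions of $n$ samples satisfy
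\begin{equation}\label{overlap}
\sum\min\{p_{\V v}^{\otimes n},p_{\V v'}^{\otimes n}\}\ge\tfrac12(1-j\kappa/k)^{2n}.
\end{equation}

Suppose that $\log(1/\delta)\le m$. Then $\kappa\le k/(4n)$, and \eqref{overlap} is at least $1/4$ for $j=1$. Pairing the vectors that differ only at $x$, the mean over $\V v$ of $\E\{h(x,-v_x)\}$ is at least $1/8$ for each $x$. Hence some $\V v$ has $\E\{\mathrm{err}(h,\V v)\}\ge1/8$. Since $\mathrm{err}\le1$, for this $\V v$ we get $\Prob\{\mathrm{err}(h,\V v)\ge1/16\}\ge1/15>\delta$.

Suppose instead that $\log(1/\delta)>m$. Then $\kappa\le\log(1/\delta)/(8n)$ and, since $\kappa\le1/2$, \eqref{overlap} is at least $e^{-4n\kappa}/2\ge\sqrt\delta/2$ for $\V v'=-\V v$. We have $\mathrm{err}(h,\V v)+\mathrm{err}(h,-\V v)=1$. Therefore, under one of these two distributions, the corresponding error is at least $1/2$ with probability at least $\sqrt\delta/4>\delta$. \qed

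\end{document}
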